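# REFITTED RESAMPLING: LIKELIHOOD AND GRADIENT BOUNDS FOR PARTICLE FILTERS WITHOUT MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jittered resampling makes a particle filter differentiable by drawing new particles from a smooth law fitted to the old ones. We show that a suitable fit, applied before weighting, makes the errors of successive steps add rather than multiply. We assume that the data come from the model and that the fit and the Bayes update are computed exactly, and we count calls to a simulator of the dynamics. For any state space model whose $T$ one-step forecasts lie within Hellinger distance $\varepsilon/(8T)$ of a known list of $N$ densities, $O(T^6\varepsilon^{-12}\log N)$ particles give the likelihood to mean relative error $\varepsilon$ and the whole filter to mean total variation error $O(\varepsilon)$. No mixing condition or bound on the weights is needed, and the dimension enters only through $\log N$. For forecasts in a $k$-dimensional exponential family with bounded features and parameters, a differentiable fit needs $Tk/\varepsilon^2$ particles up to a logarithm, and this order is necessary. Under further boundedness and nondegeneracy conditions, its gradient is also accurate with polynomially many particles. We verify these conditions for strongly interacting spin systems with sufficiently small observation noise.

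*Key words and phrases:* Curse of dimensionality; Differentiable particle filters; Resampling; Sequential Monte Carlo; State space models.

## 1. Introduction

Fitting a model with hidden variables requires its likelihood

$$L(\theta)=\int p(y,x;\theta)\,dx \tag{1.1}$$

and, when there are many parameters, the gradient of $\ell=\log L$. In a state space model, $x$ is a Markov trajectory whose dynamics are often available only through a simulator. The integral is then estimated by a particle filter, and a differentiable particle filter estimates $\nabla\ell$ by differentiating the algorithm.

Li et al. (2024) obtain such a filter by replacing the weighted particles with a kernel mixture and resampling from it. They prove that a small enough bandwidth preserves the $O(1/n)$ mean squared error of the log-likelihood with $n$ particles. Their theorem fixes the horizon $T$, bounds the observation density above and below, and does not treat the gradient. They also caution that it is not independent of the dimension. Yet long series and large state vectors are the reason for using gradients in the first place. In that regime, general error bounds are exponential in $T$ unless the filter forgets its past, and importance weighting needs exponentially many particles in the dimension (Bickel et al., 2008; Rebeschini and van Handel, 2015).

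A kernel mixture is only one of the smooth laws that could be fitted to the particles. This article asks what the best choice can achieve. The answer is that the number of simulations can be bounded by the complexity of the one-step forecast distributions, times a polynomial in $T$. The dynamics that carry one forecast to the next may be arbitrary.

All of our upper bounds concern data generated by the model, and they treat the fit and the Bayes update as exact.

1. If the forecasts are well approximated, on average, by a known list of $N$ densities, then $\mathrm{poly}(T/\varepsilon)\log N$ particles suffice for the likelihood and the entire filter (Theorem 1). Nothing else is assumed. The fit may be expensive to compute.
2. If the log-forecasts are uniformly close to bounded linear combinations of $k$ bounded features, a smooth convex fit needs about $Tk/\varepsilon^2$ particles (Theorem 2). No method does better in the worst case, apart from a logarithm (Proposition 1).
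3. Suppose also that the scores of the forecasts are approximated by the same features, that the features are nondegenerate, and that one-step derivatives are bounded. Then the gradient is accurate with polynomially many particles (Theorem 3).

Two ideas give these results. We regard the algorithm as a probability model for the data, which turns Bayes' rule into a contraction. We then use fits that move no farther from *any* candidate density, up to a small additive error.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 explains how errors propagate. Section 5 presents the fits and the main theorems, Section 6 gives examples, and Section 7 lists limitations. Complete proofs are in the Supplementary Materials, which follow Section 7.

## 2. Related work

Fitting a density to the particles and sampling from it is an old idea. Koller and Fratkina (1998) use density trees, Kotecha and Djurić (2003) use Gaussians, and Eyink and Kim (2006) use maximum entropy laws. Algorithm 1 below is of this type. Long-horizon analyses of such approximations rely on mixing or filter stability (Boyen and Koller, 1998; Le Gland and Oudjane, 2004; Oreshkin and Coates, 2011; Al-Jarrah et al., 2023). Al-Jarrah et al. (2025) give statistical rates for learned transport filters. Like us, they pass through a modified law for the data.

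In high dimension, Rebeschini and van Handel (2015) prove dimension-free bounds for local marginals of the block particle filter under weak interactions. Ning (2026) develops a twisted version. Blocking severs the dependence between blocks, so it does not target the joint filter or the true likelihood. Our bounds concern both.

Other differentiable filters use optimal transport (Corenflos et al., 2021), marginalization (Lai et al., 2022), diffusions (Andersson and Zhao, 2025), or frozen particles with differentiated weights (Ścibior and Wood, 2021; Younis and Sudderth, 2023). Long-horizon bounds for particle gradients assume mixing or stability (Del Moral et al., 2015; Tan et al., 2024). We know of no published counterpart of Theorems 1–3 without such assumptions.

The tools have several sources. In work on hypothesis selection, Bousquet et al. (2019, 2021) construct estimates that are nearly as close in total variation to every candidate as the sampling law is. Lemma 2 is a Hellinger analogue. Its proof uses Maurey's sampling argument (Pisier, 1981) and bounded ratios of root densities, in the spirit of Baraud et al. (2017). Lemma 3 combines the Pythagorean property of exponential families (Csiszár and Matúš, 2003) with a standard regret bound for Gaussian priors (Kakade and Ng, 2004).

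## 3. Preliminaries

### 3.1 Notation

We write $\pi(h)=\int h\,d\pi$ and identify measures with their densities. The total variation norm is $\|\cdot\|_1$ and the relative entropy is $\mathrm{KL}$. The Hellinger distance and affinity are

$$H(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad \rho(p,q)=\int\sqrt{pq}=1-H(p,q)^2/2 .$$

Recall that $\|p-q\|_1\le 2H(p,q)$ and $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\nabla$ is the derivative in $\theta$.

### 3.2 State space model

The hidden states take values in a standard Borel space $\mathcal X$, and

$$X^{(1)}\sim g_1(\cdot;\theta),\qquad X^{(t)}\mid X^{(t-1)}\sim g_t(\cdot\mid X^{(t-1)};\theta),\qquad Y^{(t)}\mid X^{(t)}\sim f_t(\cdot\mid X^{(t)};\theta).$$

Here $f_t$ is a known density with respect to a $\sigma$-finite measure $dy$. The kernel $g_t$ need not have a density. A *simulator call* returns one draw from it.

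The *forecast* $\eta_t$ is the law of $X^{(t)}$ given $y^{(1:t-1)}$, and the *filter* $\pi_t$ is its law given $y^{(1:t)}$. Let $L_t$ be the density of $y^{(1:t)}$, with $L_0=1$ and $\ell=\log L_T$. Abbreviating $f_t(y^{(t)}\mid\cdot\,;\theta)$ to $f_t$, we have

$$L_t=L_{t-1}\,\eta_t(f_t),\qquad \pi_t=f_t\eta_t/\eta_t(f_t),\qquad \eta_{t+1}=\pi_tg_{t+1}. \tag{3.1}$$

If the normalizer in a Bayes update is zero or infinite, we leave the law unchanged. We regard $g_1$ as a transition from a fixed dummy state, on which $\pi_0$ is concentrated.

### 3.3 Particle filters

A *fit* $\mathsf F$ is a measurable map from $n$ points of $\mathcal X$ to a probability law on $\mathcal X$.

> **Algorithm 1: Particle filter with refitted resampling.**
>
> Set $\hat L_0=1$ and $\hat\pi_0=\pi_0$. For $t=1,\dots,T$:
>
> 1. Independently for $i=1,\dots,n$, draw $\tilde X_i\sim\hat\pi_{t-1}$ and $X_i^{(t)}\sim g_t(\cdot\mid\tilde X_i)$.
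> 2. Set $\hat\eta_t=\mathsf F(X_1^{(t)},\dots,X_n^{(t)})$.
> 3. Set $\hat L_t=\hat L_{t-1}\,\hat\eta_t(f_t)$ and $\hat\pi_t=f_t\hat\eta_t/\hat\eta_t(f_t)$.
>
> Return $\hat\ell=\log\hat L_T$ and $\hat\pi_1,\dots,\hat\pi_T$.

The algorithm makes $n$ simulator calls per step. Given the past, the $X_i^{(t)}$ are i.i.d. from $p_t=\hat\pi_{t-1}g_t$. Taking $\mathsf F$ to be the empirical measure gives the bootstrap filter. Jittering smooths after Step 3, whereas we smooth before it, so that no particle is ever weighted by the observation density.

The random numbers $\omega=(\omega_1,\dots,\omega_T)$ are independent across steps and independent of the data. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to $\omega$ together with data drawn from the model at $\theta$.

## 4. Error Propagation in Sequential Monte Carlo

### 4.1 Two sources of exponential growth

For fixed data, a Bayes update can multiply an error by a factor of order $\sup f_t/\inf f_t$. This factor is typically exponential in the dimension, and it compounds over time.

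The fit causes a second difficulty. It is trained on $p_t$, which already differs from $\eta_t$. A typical guarantee for a misspecified density estimator reads

$$H(\hat\eta_t,\eta_t)\le C\,H(p_t,\eta_t)+\text{small terms},\qquad C>1 .$$

After $T$ steps this yields $C^T$. We therefore need leading constant one.

### 4.2 The algorithm as a model for the data

For fixed $\omega$, the function $\hat L_t$ is a probability density in $y^{(1:t)}$. We can thus define three probability laws for $(\omega,y^{(1:t-1)},x)$:

$$J_t=\mathbb P(d\omega)\,L_{t-1}dy\;\eta_t(dx),\qquad \tilde J_t=\mathbb P(d\omega)\,\hat L_{t-1}dy\;p_t(dx),\qquad \hat J_t=\mathbb P(d\omega)\,\hat L_{t-1}dy\;\hat\eta_t(dx).$$

They describe the exact model, the algorithm before the fit, and the algorithm after it. Note that $\tilde J_1=J_1$. Put $\mathcal E=\max_{t\le T}\|\hat J_t-J_t\|_1$.

**Lemma 1.** *For any model and any fit,*

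$$H(\tilde J_{t+1},J_{t+1})\le H(\hat J_t,J_t),\qquad \mathrm{KL}(\tilde J_{t+1}\|J_{t+1})\le\mathrm{KL}(\hat J_t\|J_t).$$

*Moreover, for every $t\le T$,*

$$\mathbb E\,|\hat L_t/L_t-1|\le\mathcal E,\qquad \mathbb E\|\hat\eta_t-\eta_t\|_1\le2\mathcal E,\qquad \mathbb E\|\hat\pi_t-\pi_t\|_1\le2\mathcal E. \tag{4.1}$$

In these divergences, neither the observation nor the dynamics increases the error. Only the fit remains to be controlled.

## 5. Refitted Resampling

### 5.1 A fit for an arbitrary list of densities

Let $q_1,\dots,q_N$ be probability densities with respect to a $\sigma$-finite measure $\mu$, with $N\ge2$ and $n\ge\log N$. Norms and inner products in this subsection are those of $L^2(\mu)$.

> **Algorithm 2: Root-mixture fit.**
>
> Given $X_1,\dots,X_n$, let $m=\lfloor(n/\log N)^{1/3}\rfloor$.
>
> 1. For each $I=(j_1,\dots,j_m)\in\{1,\dots,N\}^m$, put
> $$s_I=\frac1m\sum_{a=1}^m\sqrt{q_{j_a}},\qquad h_I=\|s_I\|_2\,\frac{\sqrt{q_{j_1}}}{s_I},\qquad U_I=\frac12\left\{\frac1n\sum_{i=1}^nh_I(X_i)+\frac{\langle\sqrt{q_{j_1}},s_I\rangle}{\|s_I\|_2}\right\},$$
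> with $h_I=0$ where $s_I=0$.
> 2. Put $\bar U_j=\min\{U_I:j_1=j\}$.
> 3. Write $s_w=\sum_jw_j\sqrt{q_j}$. Minimize $\|s_w\|_2-\sum_jw_j\bar U_j$ over probability vectors $w$, taking the minimizer of least norm.
>
> Return $\hat\eta=s_w^2/\|s_w\|_2^2$.

The number $\bar U_j$ is an empirical upper estimate of the affinity between $q_j$ and the sampling law. Step 3 finds a single density that nearly attains all of these estimates at once.

**Lemma 2.** *If $X_1,\dots,X_n$ are i.i.d. from any law $p$, then*

$$\mathbb E\max_j\{\rho(p,q_j)-\rho(\hat\eta,q_j)\}\le5\,(\log N/n)^{1/6}.$$

**Theorem 1.** *Consider any state space model, and let $\delta_t^2=\mathbb E\min_jH(\eta_t,q_j)^2$. Algorithm 1 with the root-mixture fit satisfies (4.1) with*

$$\mathcal E\le4\sum_{t=1}^T\delta_t+7\sqrt T\left(\frac{\log N}{n}\right)^{1/12}. \tag{5.1}$$

*In particular, $\mathcal E\le\varepsilon\le1$ whenever every $\delta_t\le\varepsilon/(8T)$ and $n\ge(14/\varepsilon)^{12}T^6\log N$.*

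The dynamics may be deterministic, chaotic or nonlocal, and the observations may be arbitrarily informative. The same proof allows the list to depend on $t$ and on $y^{(1:t-1)}$.

### 5.2 A differentiable fit

Now let $\mu$ be a probability measure, and let $\phi:\mathcal X\to\mathbb R^k$ be features with $|\phi|\le1$. Neither depends on $\theta$. Define

$$q_\beta=\exp\{\beta^\top\phi-A(\beta)\},\qquad A(\beta)=\log\mu(e^{\beta^\top\phi}).$$

The *ridge fit* is $\hat\eta=q_{\hat\beta}$, where

$$\hat\beta=\arg\max_\beta\{\beta^\top\bar\phi-A(\beta)-\tau|\beta|^2/2\},\qquad \bar\phi=\frac1n\sum_i\phi(X_i). \tag{5.2}$$

For $\tau>0$ the objective is strongly concave, and $\hat\beta$ is a smooth function of $\bar\phi$.

**Lemma 3.** *If $X_1,\dots,X_n$ are i.i.d. from any law $p$, then for every $\beta$,*

$$\mathbb E\,\mathrm{KL}(q_{\hat\beta}\|q_\beta)\le\mathrm{KL}(p\|q_\beta)+\frac k{2n}\log(1+1/\tau)+\frac\tau2|\beta|^2 .$$

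**Assumption 1.** There are constants $B\ge1$ and $\delta\ge0$ with the following property. For every $t\le T$ and almost all data, $\eta_t$ has a $\mu$-density satisfying $|\log\eta_t-\log q_{\beta_t}|\le\delta$ for some $\beta_t$ with $|\beta_t|\le B$.

From now on we take

$$\tau=\frac k{nB^2},\qquad R_n=\frac k{2n}\left\{1+\log\left(1+\frac{nB^2}k\right)\right\}.$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 with the ridge fit satisfies $\mathrm{KL}(\hat J_t\|J_t)\le t(R_n+2\delta)$ for all $t\le T$. Hence (4.1) holds with*

$$\mathcal E\le\mathcal E_n:=\{2T(R_n+2\delta)\}^{1/2}. \tag{5.3}$$

When $\delta=0$, the error is at most $\sqrt{Tk/n}$ times a logarithmic factor. Neither $T$ nor $k$ can be removed.

**Proposition 1.** *Let $T\ge100$ and $k\le n\le Tk/(10^4\varepsilon^2)$. There is a finite family of models with common features and observation densities, all satisfying Assumption 1 with $\delta=0$ and $B=\sqrt k$, such that the following holds. Any estimator of $\ell$ based on the data and $n$ independent simulator draws per step errs by more than $\varepsilon$, with probability above $1/2$, in at least one of the models.*

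### 5.3 Gradient estimation

We assume in this subsection that the model is differentiable at $\theta$ and that derivatives may be passed under the integrals in (3.1). Define

$$s_t=\nabla\log\eta_t,\qquad u_t=\nabla\log f_t,\qquad \Phi_t(x)=\int\phi\,dg_t(\cdot\mid x).$$

Let $\xi_i^{(t)}$ be the derivative assigned to $\phi(X_i^{(t)})$. Differentiating (5.2) and Step 3 of Algorithm 1 gives

$$\hat\Gamma_t=\{\mathrm{Cov}_{\hat\eta_t}(\phi)+\tau I\}^{-1}\frac1n\sum_i\xi_i^{(t)},\qquad \hat s_t=\hat\Gamma_t^\top\{\phi-\hat\eta_t(\phi)\},\qquad \nabla\hat\ell=\sum_{t=1}^T\hat\pi_t(\hat s_t+u_t). \tag{5.4}$$

Here $\hat\Gamma_t$ is the derivative of $\hat\beta_t$. All scores and matrices $\hat\Gamma_0$, $\Gamma_0$ at time $0$ are zero. Backpropagation returns the same value of $\nabla\hat\ell$.

**Assumption 2.** With the same $B$ and $\delta$, and some $\lambda\in(0,1]$, the following hold for every $t\le T$ and almost all data.

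(i) $s_t=\Gamma_t^\top\{\phi-\eta_t(\phi)\}+r_t$, with $|\Gamma_t|\le B$ and $\sup|r_t|\le\delta$.

(ii) $\mathrm{Cov}_{\eta_t}(\phi)\succeq\lambda I$.

(iii) $\sup|u_t|\le B$ and $\sup|\nabla\Phi_t|\le B$.

(iv) Given the past, the $\xi_i^{(t)}$ are i.i.d., with second moment at most $B^2(1+|\hat\Gamma_{t-1}|)^2$. Their mean is the derivative of $p_t(\phi)$, namely $\mathrm{Cov}_{\hat\pi_{t-1}}(\Phi_t,\hat s_{t-1}+u_{t-1})+\hat\pi_{t-1}(\nabla\Phi_t)$.

Condition (iv) concerns a single step, and there are two standard ways to meet it.

*Reparametrization.* Write $\phi(X_i^{(t)})$ as a function of $(\hat\beta_{t-1},\theta)$ and parameter-free noise, for example through the inverse conditional distribution functions used by Li et al. (2024). If this function is continuously differentiable, with both partial derivatives bounded by $B$, then (iv) follows from the chain rule.

*Reweighting.* Freeze the ancestors and differentiate their importance weights, so that

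$$\xi_i^{(t)}=\zeta_i+\phi(X_i^{(t)})\,\nabla\log\hat\pi_{t-1}(\tilde X_i)^\top. \tag{5.5}$$

Here $\zeta_i$ is conditionally unbiased for $\nabla\Phi_t(\tilde X_i)$. It may be the pathwise derivative through the simulator, or $\phi\,\nabla\log g_t^\top$ when the transition score is known. The root mean square of (5.5) is at most $(\mathbb E|\zeta_i|^2)^{1/2}+\sup|u_{t-1}|+|\hat\Gamma_{t-1}|$, conditionally on the past. So (iv) holds when the first two terms sum to at most $B$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\max(\tau,\delta,B/\sqrt n)\le\gamma\le\lambda/(8T)$. There is an event $\Omega$, on which $\max_t\|\hat\pi_t-\pi_t\|_1\le\gamma$, such that*

$$\mathbb P(\Omega^c)\le\frac{4T\mathcal E_n}\gamma,\qquad \left\{\mathbb E\,|\nabla\hat\ell-\nabla\ell|^2\,1_\Omega\right\}^{1/2}\le\frac{124\,BT^2\gamma}{\sqrt\lambda}. \tag{5.6}$$

For a fixed model with $\delta=0$, the gradient error is therefore $O_{\mathbb P}(\sqrt{\log n/n})$. More importantly, every constant is polynomial. In particular, $B$ and $1/\lambda$ may grow polynomially with the horizon and the dimension.

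**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $M\ge200$ be an upper bound for $T$, $k$, $B$ and $1/\lambda$. If $\delta\le M^{-19}$ and $n\ge M^{21}$, then with probability at least $1-1/M$,*

$$|\hat\ell-\ell|\le1/M,\qquad |\nabla\hat\ell-\nabla\ell|\le1/M,\qquad \max_t\|\hat\pi_t-\pi_t\|_1\le1/M .$$

## 6. Examples

### 6.1 Forecasts described by a generative model

Let a family of densities be indexed by a ball of radius $R$ in $\mathbb R^k$, and suppose the parametrization is $\Lambda$-Lipschitz in Hellinger distance. It could be a family of mixtures or of normalizing flows. Suppose each forecast is within $\varepsilon/(16T)$ of the family in root mean square.

A net of mesh $\varepsilon/(16T\Lambda)$ has $\log N\le k\log(1+32R\Lambda T/\varepsilon)$. By Theorem 1,

$$n=O\{k\,T^6\varepsilon^{-12}\log(2+R\Lambda T/\varepsilon)\}$$

particles give $\mathcal E\le\varepsilon$. Thus, if a model with $k$ weights can represent the forecasts, the number of simulations needed to track them is nearly linear in $k$.

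### 6.2 Strongly interacting spin systems

Take a graph with $d$ vertices whose closed neighborhoods $\mathcal N(v)$ have at most $\Delta\ge2$ elements. The state lies in $\{-1,1\}^d$ and starts from a known configuration $X^{(0)}$. Given $X^{(t-1)}=x$, the spins are updated independently with probabilities

$$g_{t,v}(z_v\mid x_{\mathcal N(v)};\theta)\in[c,1-c],\qquad |\nabla g_{t,v}|\le1,$$

which are continuously differentiable in $\theta$. The constant $c>0$ is arbitrary, so the interactions need not be weak. Each spin is observed with an independent sign error of known probability $\alpha\in(0,1/2)$.

Importance weighting fails here at the first step. If $g_{1,v}\equiv1/2$, subadditivity of the square root shows that the bootstrap estimate satisfies

$$\mathbb E(\hat L_1/L_1)^{1/2}\le\sqrt n\,\left\{\sqrt{\alpha/2}+\sqrt{(1-\alpha)/2}\right\}^d .$$

So $n$ must be exponential in $d$. Jittering after the weighting does not change $\hat L_1$.

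For $\varepsilon\in(0,1)$, put $M_0=\max(200,dT/\varepsilon)$ and $m=\lceil\log M_0\rceil$. Let $\mathcal S$ be the family of nonempty subsets of connected sets with at most $\Delta m$ vertices. Let $\mu$ be uniform, let $k=|\mathcal S|$, and use the features

$$\phi_S(z)=k^{-1/2}\prod_{v\in S}z_v,\qquad S\in\mathcal S .$$

**Theorem 4.** *There are $\alpha_0>0$ and $C$, depending only on $\Delta$ and $c$, such that the following holds whenever $\alpha\le\alpha_0$ and $n\ge M_0^C$. Run Algorithm 1 with the ridge fit and $B=3\sqrt k\,d/c$, and use (5.5) with the transition score. Then, with probability at least $1-\varepsilon$, each of*

$$|\hat\ell-\ell|,\qquad |\nabla\hat\ell-\nabla\ell|,\qquad \max_t\|\hat\pi_t-\pi_t\|_1$$

*is at most $\varepsilon$.*

The errors refer to the joint law of all $d$ spins and to the unnormalized log-likelihood of all $dT$ observations. On a path graph, each feature involves a window of $O(\log M_0)$ consecutive sites. In that case $A$, its derivatives and the Bayes update are computed with transfer matrices of polynomial size.

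## 7. Discussion

When resampling draws from a fitted law, the choice of fit decides whether errors compound. With the fits studied here they add, whatever the dynamics. Several limitations remain.

First, we count simulator calls. Algorithm 2 enumerates $N^m$ tuples, and the exact Bayes update can itself be a hard sampling problem. Our theorems bound the information needed from the dynamics, not the running time. We report no numerical experiments.

Second, the guarantees are averages over data from the model at the parameter being evaluated. If the data have another law $P'$, an event of probability $a$ under the model has probability at most $\{(1+\chi^2(P'\|L_T))\,a\}^{1/2}$. This covers nearby parameters, but not an optimizer started far from the truth.

Third, $\hat L_T$ is in general biased, and the bounds grow with $T$. Proposition 1 shows that some growth is unavoidable. We have not optimized the exponents in Theorems 1 and 3. It is open whether the rate of Theorem 2 can be reached for arbitrary lists, and whether such lists admit a gradient bound like Theorem 3.

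## Supplementary Materials

### S1. Proof of Lemma 1

Given $(\omega,y^{(1:t-1)},x)$, draw $y^{(t)}$ from $f_t(\cdot\mid x)$. By (3.1) and Step 3 of Algorithm 1, this Markov kernel sends $J_t$ and $\hat J_t$ to

$$\mathbb P(d\omega)\,L_t\,dy\;\pi_t(dx)\qquad\text{and}\qquad\mathbb P(d\omega)\,\hat L_t\,dy\;\hat\pi_t(dx). \tag{S.1}$$

Next replace $x$ by a draw from $g_{t+1}(\cdot\mid x)$. This sends the two laws to $J_{t+1}$ and $\tilde J_{t+1}$. The first assertion is now the data processing inequality.

The laws in (S.1) are at most $\mathcal E$ apart in $\|\cdot\|_1$. Integrating out $x$ gives $\mathbb E_\omega\int|\hat L_t-L_t|\,dy\le\mathcal E$, which implies the first bound in (4.1). The third follows by integrating

$$L_t\|\hat\pi_t-\pi_t\|_1\le\|\hat L_t\hat\pi_t-L_t\pi_t\|_1+|\hat L_t-L_t| .$$

The second follows in the same way from $J_t$ and $\hat J_t$ themselves. ∎

### S2. Proofs of Lemma 2 and Theorem 1

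**Proof of Lemma 2.** Put $a=m^{-1/2}$, and let $\mathbb P_n$ be the empirical measure.

*Step 1: the fit nearly attains every $\bar U_j$.* The $m$ cyclic shifts of a tuple $I$ share the same $s_I$. The average of their functions $h$ is at most $\|s_I\|_2$ everywhere. The average of their second terms in $U$ equals $\|s_I\|_2$. Therefore

$$\frac1m\sum_{b=1}^m\bar U_{j_b}\le\|s_I\|_2 .$$

Draw $j_1,\dots,j_m$ independently from any probability vector $w$. Then $\mathbb E\|s_I\|_2^2\le\|s_w\|_2^2+1/m$, so $\sum_jw_j\bar U_j\le\|s_w\|_2+a$. Hence the minimum in Step 3 of Algorithm 2 is at least $-a$.

The objective is differentiable, because $s_w\ne0$. At the minimizer, its derivative toward the $j$th vertex of the simplex is nonnegative. This says

$$\rho(\hat\eta,q_j)-\bar U_j\ge\|s_w\|_2-\sum_lw_l\bar U_l\ge-a\qquad\text{for all }j. \tag{S.2}$$

*Step 2: $\bar U_j$ is nearly an upper bound for $\rho(p,q_j)$.* Apply the arithmetic–geometric mean inequality on $\{q_{j_1}>0\}$, where $h_I>0$. It gives

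$$\rho(p,q_{j_1})\le\frac12\left\{p(h_I)+\int_{q_{j_1}>0}\frac{q_{j_1}}{h_I}\,d\mu\right\}=\frac12\left\{p(h_I)+\frac{\langle\sqrt{q_{j_1}},s_I\rangle}{\|s_I\|_2}\right\}. \tag{S.3}$$

We have $0\le h_I\le m$. By convexity and the bound $1-e^{-a}\ge a/(1+a)$,

$$e^{-ah_I/m}\le1-\frac a{1+a}\,\frac{h_I}m .$$

Consequently

$$\mathbb E\exp\left[\frac{na}m\left\{\frac{p(h_I)}{1+a}-\mathbb P_n(h_I)\right\}\right]\le1 .$$

Let $Z=\max_I\{p(h_I)/(1+a)-\mathbb P_n(h_I)\}_+$. Then $\mathbb Ee^{naZ/m}\le1+N^m\le N^{2m}$. Jensen's inequality and $m^3\log N\le n$ give

$$\mathbb EZ\le 2m^{5/2}\log N/n\le2a .$$

Apply (S.3) to the tuple that attains $\bar U_j$. Since $\rho\le1$,

$$\rho(p,q_j)-a\le\frac{\rho(p,q_j)}{1+a}\le\bar U_j+Z/2 .$$

Together with (S.2), this gives $\max_j\{\rho(p,q_j)-\rho(\hat\eta,q_j)\}\le2a+Z/2$. The right side has mean at most $3a$. Finally, $m\ge\frac12(n/\log N)^{1/3}$ and $3\sqrt2<5$. ∎

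**Proof of Theorem 1.** Let $z=5(\log N/n)^{1/6}$. Let $j=j(y^{(1:t-1)})$ be the first index minimizing $H(\eta_t,q_j)$. Define $J_t'$ by replacing $\eta_t$ with $q_j$ in $J_t$. Then $H(J_t,J_t')=\delta_t$, and

$$\rho(\tilde J_t,J_t')-\rho(\hat J_t,J_t')=\mathbb E_\omega\int(\hat L_{t-1}L_{t-1})^{1/2}\{\rho(p_t,q_j)-\rho(\hat\eta_t,q_j)\}\,dy .$$

The quantities $\hat L_{t-1}$, $p_t$ and $j$ do not depend on $\omega_t$. Integrate over $\omega_t$ first and apply Lemma 2. Since $\int(\hat L_{t-1}L_{t-1})^{1/2}dy\le1$, the right side is at most $z$. Thus

$$H(\hat J_t,J'_t)^2\le H(\tilde J_t,J_t')^2+2z .$$

Put $H_t=H(\hat J_t,J_t)$ and $H_0=0$. Lemma 1 and two triangle inequalities give

$$H_t\le\delta_t+\{(H_{t-1}+\delta_t)^2+2z\}^{1/2}.$$

For nonnegative numbers, $\{(x+b)^2+2z\}^{1/2}\le(x^2+2z)^{1/2}+b$. By induction, $H_t\le\sqrt{2tz}+2\sum_{s\le t}\delta_s$. Now (5.1) follows from $\mathcal E\le2\max_tH_t$ and $2\sqrt{10}<7$. ∎

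### S3. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** We may assume $\mathrm{KL}(p\|q_\beta)<\infty$. Let $\mathcal O(b)=\mathbb P_n(\log q_b)-\tau|b|^2/2$ be the objective in (5.2). Its first-order condition is

$$q_{\hat\beta}(\phi)+\tau\hat\beta=\bar\phi. \tag{S.4}$$

The function $\log(q_{\hat\beta}/q_\beta)$ is affine in $\phi$. Hence

$$\mathrm{KL}(q_{\hat\beta}\|q_\beta)=\mathbb P_n\!\left(\log\frac{q_{\hat\beta}}{q_\beta}\right)-\tau(\hat\beta-\beta)^\top\hat\beta\le\mathcal O(\hat\beta)-\mathbb P_n(\log q_\beta)+\frac\tau2|\beta|^2. \tag{S.5}$$

Let $\bar q$ be the mixture of the product densities $q_b^{\otimes n}$ over $b\sim N(0,I/(n\tau))$. The Hessian of $A$ is a covariance matrix of $\phi$, so it is at most $I$. Therefore $\mathcal O(b)\ge\mathcal O(\hat\beta)-(1+\tau)|b-\hat\beta|^2/2$, and

$$\bar q(X_1,\dots,X_n)=\left(\frac{n\tau}{2\pi}\right)^{k/2}\int e^{n\mathcal O(b)}db\ge e^{n\mathcal O(\hat\beta)}(1+1/\tau)^{-k/2}.$$

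Use this to bound $\mathcal O(\hat\beta)$ in (S.5). The lemma follows because

$$\mathbb E\log\frac{\bar q}{q_\beta^{\otimes n}}=n\,\mathrm{KL}(p\|q_\beta)-\mathrm{KL}(p^{\otimes n}\|\bar q)\le n\,\mathrm{KL}(p\|q_\beta).\qquad∎$$

**Proof of Theorem 2.** We argue by induction. By Lemma 1, or by $\tilde J_1=J_1$ when $t=1$,

$$\mathrm{KL}(\tilde J_t\|J_t)\le(t-1)(R_n+2\delta).$$

In particular $\tilde J_t\ll J_t$, so Assumption 1 also holds for almost all data under $\tilde J_t$.

Fix such data and $\omega_1,\dots,\omega_{t-1}$. Replacing $\eta_t$ by $q_{\beta_t}$ in the second argument changes a relative entropy by at most $\delta$. Lemma 3 and our choice of $\tau$ therefore give

$$\mathbb E_{\omega_t}\mathrm{KL}(\hat\eta_t\|\eta_t)\le\mathrm{KL}(p_t\|\eta_t)+R_n+2\delta .$$

The laws $\hat J_t$ and $\tilde J_t$ have the same marginal for $(\omega,y^{(1:t-1)})$. Under this marginal, $\omega_t$ keeps its original law and is independent of the past, because $\hat L_{t-1}$ does not involve it. The chain rule for relative entropy yields

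$$\mathrm{KL}(\hat J_t\|J_t)\le\mathrm{KL}(\tilde J_t\|J_t)+R_n+2\delta .$$

This completes the induction. Pinsker's inequality gives (5.3). ∎

### S4. Proof of Proposition 1

Let $\mathcal X=\{1,\dots,k\}\times\{-1,1\}$, with $\mu$ uniform and $\phi(j,s)=s\,e_j$. Put $a=\frac14\sqrt{k/n}\le\frac14$. For a sign array $\sigma=(\sigma_{t,j})$, let the states be independent over time with

$$\mathbb P\{X^{(t)}=(j,s)\}=\frac{1+a\,s\,\sigma_{t,j}}{2k},\qquad Y^{(t)}=X^{(t)} .$$

The forecast is $q_{\beta_t}$ with $\beta_{t,j}=\sigma_{t,j}\operatorname{artanh}a$, so Assumption 1 holds as claimed. Writing $y^{(t)}=(j_t,s_t)$, we have

$$\ell=\text{const}+2\operatorname{artanh}(a)\,S,\qquad S=\sum_t1\{\sigma_{t,j_t}=s_t\}.$$

Give $\sigma$ the uniform prior. Conditionally on the data and all simulator draws, the terms of $S$ are independent. Their total variance is $V=\sum_t(1-m_t^2)/4$, where $m_t$ is the posterior mean of $\sigma_{t,j_t}$.

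The labels $j$ are independent of $\sigma$. On average, $1+n/k$ signs are seen at time $t$ with label $j_t$, and each carries mutual information at most $a^2$. The total information about $\sigma_{t,j_t}$ is thus at most $2a^2n/k=1/8$. Pinsker's inequality gives $\mathbb Em_t^2\le1/4$. The $m_t$ are independent, so Hoeffding's inequality gives $\mathbb P(V<T/8)\le e^{-T/8}$.

The conditional characteristic function of $S$ has modulus at most $\exp(-2Vu^2/\pi^2)$ on $[-\pi,\pi]$. By Fourier inversion, every value of $S$ has conditional probability at most $V^{-1/2}$. An interval of length $2\varepsilon$ contains at most $1+\varepsilon/a$ possible values of $\ell$. Any estimator is therefore within $\varepsilon$ of $\ell$ with probability at most

$$e^{-T/8}+\sqrt{8/T}\,(1+\varepsilon/a)\le e^{-T/8}+\sqrt{8/T}+12\,\varepsilon\sqrt{n/(Tk)}<1/2 .$$

This is an average over $\sigma$, so the bound holds for at least one $\sigma$. ∎

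### S5. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Let $\mathcal G_t$ be generated by $\omega_1,\dots,\omega_t$ and $y^{(1:t-1)}$. Let $\Omega_t\in\mathcal G_t$ be the event that $\|\hat\eta_s-\eta_s\|_1\le\gamma$ for all $s\le t$ and $\|\hat\pi_s-\pi_s\|_1\le\gamma$ for all $s<t$. Put

$$\Omega=\Omega_T\cap\{\|\hat\pi_T-\pi_T\|_1\le\gamma\}.$$

The bound on $\mathbb P(\Omega^c)$ follows from Theorem 2, (4.1) and Markov's inequality.

For vector-valued functions with $|F|\le F_0$ and $|G|\le G_0$, we will use

$$|\mathrm{Cov}_\pi(F,G)|\le F_0G_0,\qquad |\mathrm{Cov}_\pi(F,G)-\mathrm{Cov}_{\pi'}(F,G)|\le3F_0G_0\|\pi-\pi'\|_1. \tag{S.6}$$

*Step 1: a recursion for the error.* Define

$$C_t=\mathrm{Cov}_{\eta_t}(\phi),\qquad D_t=\mathrm{Cov}_{\pi_t}(\Phi_{t+1},\phi),\qquad b_t=\mathrm{Cov}_{\pi_t}(\Phi_{t+1},u_t)+\pi_t(\nabla\Phi_{t+1}).$$

Define $\hat C_t$, $\hat D_t$ and $\hat b_t$ in the same way from $\hat\eta_t$ and $\hat\pi_t$. Differentiating the identity $\eta_{t+1}(\phi)=\pi_t(\Phi_{t+1})$ gives

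$$\mathrm{Cov}_{\eta_{t+1}}(\phi,s_{t+1})=\mathrm{Cov}_{\pi_t}(\Phi_{t+1},s_t)+b_t .$$

By (i) and (S.6),

$$|C_{t+1}\Gamma_{t+1}-D_t\Gamma_t-b_t|\le2\delta .$$

By (5.4) and (iv),

$$(\hat C_{t+1}+\tau I)\hat\Gamma_{t+1}=\hat D_t\hat\Gamma_t+\hat b_t+Z_{t+1},$$

where the noise $Z_{t+1}$ satisfies

$$\mathbb E(|Z_{t+1}|^2\mid\mathcal G_t,y^{(t)})\le B^2(1+|\hat\Gamma_t|)^2/n .$$

Put $\Xi_t=\hat\Gamma_t-\Gamma_t$. The last bound is then at most $\gamma^2(2B+|\Xi_t|)^2$.

On $\Omega_{t+1}$, (S.6) gives $|\hat C_{t+1}-C_{t+1}|\le3\gamma$, $|\hat D_t-D_t|\le3\gamma$ and $|\hat b_t-b_t|\le4B\gamma$. Subtract the two recursions and use $\tau,\delta\le\gamma$ and $B\ge1$. On $\Omega_{t+1}$ we obtain

$$|C_{t+1}\Xi_{t+1}-D_t\Xi_t|\le4\gamma|\Xi_{t+1}|+3\gamma|\Xi_t|+13B\gamma+|Z_{t+1}|. \tag{S.7}$$

*Step 2: the linear part does not expand.* Put

$$v_t=|C_t^{1/2}\Xi_t|,\qquad w_t=|\mathrm{Cov}_{\pi_t}(\phi)^{1/2}\Xi_t| .$$

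By (ii), $|\Xi_t|\le v_t/\sqrt\lambda$. Since $\Phi_{t+1}$ is a conditional expectation of $\phi$, we have $\mathrm{Cov}_{\pi_t}(\Phi_{t+1})\preceq C_{t+1}$. The Cauchy–Schwarz inequality, applied to each column, gives

$$|C_{t+1}^{-1/2}D_t\Xi_t|\le w_t. \tag{S.8}$$

The matrix $\Xi_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the true state has law $\eta_t$, and given $y^{(t)}$ as well it has law $\pi_t$. The law of total variance gives

$$\mathbb E\left[w_t^2+|\Xi_t^\top\{\pi_t(\phi)-\eta_t(\phi)\}|^2\,\middle|\,\mathcal G_t\right]=v_t^2. \tag{S.9}$$

*Step 3: iteration.* By (S.7), (S.8) and (ii), on $\Omega_{t+1}$,

$$(1-4\gamma/\lambda)\,v_{t+1}\le w_t+(3\gamma/\lambda)\,v_t+(13B\gamma+|Z_{t+1}|)/\sqrt\lambda .$$

Let $a_t=(\mathbb E\,v_t^21_{\Omega_t})^{1/2}$, so that $a_0=0$. Take $L^2$ norms, using $\Omega_{t+1}\subset\Omega_t$, (S.9) and the bound on $Z_{t+1}$. This gives

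$$(1-4\gamma/\lambda)\,a_{t+1}\le(1+4\gamma/\lambda)\,a_t+15B\gamma/\sqrt\lambda .$$

Since $4\gamma/\lambda\le1/(2T)$, it follows that $a_{t+1}\le(1+2/T)a_t+30B\gamma/\sqrt\lambda$. Hence, for $t\le T$,

$$a_t\le15(e^2-1)BT\gamma/\sqrt\lambda\le96BT\gamma/\sqrt\lambda .$$

*Step 4: the score.* By (3.1), $\nabla\ell=\sum_t\pi_t(s_t+u_t)$. The $t$th term of $\nabla\hat\ell-\nabla\ell$ equals

$$\Xi_t^\top(\pi_t-\eta_t)(\phi)+\hat\Gamma_t^\top\{(\hat\pi_t-\pi_t)(\phi)-(\hat\eta_t-\eta_t)(\phi)\}-\pi_t(r_t)+(\hat\pi_t-\pi_t)(u_t).$$

On $\Omega$, the last three terms together have norm at most $2\gamma|\Xi_t|+4B\gamma$. The first is controlled by (S.9). The $L^2$ norm of the whole expression on $\Omega$ is thus at most

$$(1+2\gamma/\sqrt\lambda)\,a_t+4B\gamma\le\tfrac54a_t+4B\gamma\le124BT\gamma/\sqrt\lambda .$$

Summing over $t$ proves (5.6). ∎

**Proof of Corollary 1.** The quantity $R_n$ increases with $k/n$ and with $B$, and $k/n\le M^{-20}$. So

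$$R_n\le\tfrac12M^{-20}\{1+\log(1+M^{22})\}\le M^{-19},\qquad\mathcal E_n\le\sqrt6\,M^{-9}.$$

The choice $\gamma=M^{-6}$ is admissible in Theorem 3, and it gives $\mathbb P(\Omega^c)\le10M^{-2}$. By Chebyshev's inequality, the probability that $\Omega$ occurs and the gradient error exceeds $1/M$ is at most $124^2M^{-3}$. By (4.1),

$$\mathbb P\{|\hat L_T/L_T-1|>1/(2M)\}\le5M^{-8},$$

and outside this event $|\hat\ell-\ell|\le1/M$. The three probabilities sum to less than $1/M$ when $M\ge200$. ∎

### S6. Proof of Theorem 4

We verify Assumptions 1 and 2 by a cluster expansion. We use the standard bound $(eD)^j$ on the number of connected $j$-sets through a given vertex in a graph of degree at most $D$. We also use the following result.

**Theorem (Kotecký and Preiss, 1986).** *Let finitely many polymers $K$ have complex weights $w_K$ and a symmetric, reflexive incompatibility relation. Let $\mathcal Z=\sum\prod_Kw_K$, where the sum is over pairwise compatible families. Suppose that nonnegative functions $a$ and $b$ satisfy*

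$$\sum_{K'\text{ incompatible with }K}|w_{K'}|\,e^{a(K')+b(K')}\le a(K)\qquad\text{for every }K .$$

*Then $\mathcal Z\neq0$ and $\log\mathcal Z=\sum_{\mathcal C}\Psi_{\mathcal C}$. The sum is over clusters, that is, sets of polymers connected by incompatibility. Each $\Psi_{\mathcal C}$ is an analytic function of the weights of the polymers in $\mathcal C$. For every $K$,*

$$\sum_{\mathcal C\text{ incompatible with }K}|\Psi_{\mathcal C}|\exp\Big\{\sum_{K'\in\mathcal C}b(K')\Big\}\le a(K).$$

*Step 1: polymer representation.* Fix $t$ and the data, and write $y^{(0)}=X^{(0)}$. Let $W(x,z)$ be the product of all factors $g_{s,v}$, $s\le t$, along the path $(x^{(1)},\dots,x^{(t-1)},z)$. For a set $E$ of sites $(v,s)$ with $1\le s<t$, let $y^E$ be the data with the signs in $E$ reversed. Then

$$\eta_t(z)\propto\sum_E\left(\frac\alpha{1-\alpha}\right)^{|E|}W(y^E,z).$$

Call two sites adjacent if they appear in a common factor. Each site appears in at most $\Delta+1$ factors, so this graph has degree at most $D=\Delta(\Delta+1)$. Polymers are its nonempty connected sets, and two polymers are incompatible if their union is connected.

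The ratio $W(y^E,z)/W(y,z)$ factorizes over the components of $E$. Therefore

$$\eta_t(z)\propto\mathcal Z(z)\prod_vg_{t,v}(z_v\mid y^{(t-1)}_{\mathcal N(v)}),\qquad w_K=\left(\frac\alpha{1-\alpha}\right)^{|K|}\frac{W(y^K,z)}{W(y,z)} .$$

To control derivatives as well, fix a unit vector $\mathbf e$ and replace each factor $g$ by $g+\zeta\,\mathbf e^\top\nabla g$, with complex $|\zeta|\le c/2$. Each factor then has modulus in $[c/2,1]$, so

$$|w_K|\le\{2\alpha(2/c)^{\Delta+1}\}^{|K|}.$$

Fix $\kappa\ge1$, and take $a(K)=|K|$ and $b(K)=\kappa|K|$. A polymer incompatible with $K$ contains one of at most $(D+1)|K|$ sites. The hypothesis of the theorem therefore holds if

$$(D+1)\sum_{j\ge1}\{2\alpha(2/c)^{\Delta+1}e^{2+\kappa}D\}^j\le1 .$$

This is true for $\alpha\le\alpha_0(\Delta,c,\kappa)$.

*Step 2: truncation.* Write $\|\mathcal C\|=\sum_{K\in\mathcal C}|K|$. Only clusters that contain a site at time $t-1$ depend on $z$. Applying the theorem to each of these $d$ single sites gives, over such clusters,

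$$\sum_{\mathcal C}|\Psi_{\mathcal C}|\,e^{\kappa\|\mathcal C\|}\le d. \tag{S.10}$$

Write $\log\eta_t=\text{const}+F+F'$. Here $F$ consists of the terms $\log g_{t,v}$ and those clusters with $\|\mathcal C\|\le m$, and $F'$ consists of the larger ones. By (S.10) and Cauchy's estimate in $\zeta$,

$$|F|\le\frac{3d}c,\qquad|\nabla F|\le\frac{3d}c,\qquad|F'|\le de^{-\kappa m},\qquad|\nabla F'|\le\frac2c\,de^{-\kappa m}.$$

If $(v,s)$ and $(v',s')$ are adjacent, then $\mathcal N(v)$ and $\mathcal N(v')$ intersect. So the union of $\mathcal N(v)$ over the sites of a cluster is connected. It has at most $\Delta\|\mathcal C\|$ vertices, and it contains every coordinate of $z$ on which $\Psi_{\mathcal C}$ depends. Hence, up to constants, $F=\beta_t^\top\phi$ and $\nabla F=\Gamma_t^\top\phi$.

The functions $\sqrt k\,\phi_S$ are orthonormal under $\mu$, so $|\beta_t|$ and $|\Gamma_t|$ are at most $3\sqrt k\,d/c=B$. Normalizing $\eta_t$ and centering its score at most doubles the remainders. Assumptions 1 and 2(i) therefore hold with

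$$\delta=(4/c)\,d\,e^{-\kappa m}.$$

Since $u_t=0$ and $|\nabla\log g_t|\le d/c$, conditions (iii) and (iv) hold too.

*Step 3: nondegeneracy.* The forecast is a mixture of product laws whose one-site probabilities lie in $[c,1-c]$. Its covariance dominates the average of their covariances, so it suffices to treat one such product law.

Let $G=\sqrt k\,\beta^\top\phi$. Expand $G$ in the orthonormal basis of products of standardized spins for that law. The family $\mathcal S$ is closed under taking nonempty subsets, so only a constant and terms indexed by $\mathcal S$ appear. Call the coefficients of the latter $\beta'$. Each basis function involved is bounded by $(2/c)^{\Delta m/2}$. Hence

$$|\beta|=\{\mathrm{Var}_\mu(G)\}^{1/2}\le\sqrt k\,(2/c)^{\Delta m/2}\,|\beta'| .$$

The variance of $\beta^\top\phi$ under the product law is $|\beta'|^2/k$. So (ii) holds with $\lambda=(c/2)^{\Delta m}/k^2$.

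*Step 4: choice of constants.* Counting connected sets and their subsets gives $k\le d\,(4e\Delta)^{\Delta m}$. Thus $T$, $k$, $B$ and $1/\lambda$ are all at most $M=M_0^{C_1}$, where $C_1\ge1$ depends only on $\Delta$ and $c$, and not on $\kappa$.

Since $\delta\le(4/c)M_0^{1-\kappa}$, we can choose $\kappa=\kappa(\Delta,c)$ so that $\delta\le M^{-19}$. This fixes $\alpha_0$. Corollary 1 now applies with $C=21C_1$, and $1/M\le\varepsilon$. ∎

## References

Al-Jarrah, M., Hosseini, B., Jin, N., Martino, M., and Taghvaei, A. (2025). Error analysis of triangular optimal transport maps for filtering. arXiv:2510.19283.

Al-Jarrah, M., Hosseini, B., and Taghvaei, A. (2023). Optimal transport particle filters. arXiv:2304.00392.

Andersson, J. R. and Zhao, Z. (2025). Diffusion differentiable resampling. arXiv:2512.10401.

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517.

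Bickel, P., Li, B., and Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. *IMS Collections*, 3:318–329.

Bousquet, O., Braverman, M., Efremenko, K., Kol, G., and Moran, S. (2021). Statistically near-optimal hypothesis selection. In *IEEE Symposium on Foundations of Computer Science*.

Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. In *Conference on Learning Theory*.

Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*.

Corenflos, A., Thornton, J., Deligiannidis, G., and Doucet, A. (2021). Differentiable particle filtering via entropy-regularized optimal transport. In *International Conference on Machine Learning*.

Csiszár, I. and Matúš, F. (2003). Information projections revisited. *IEEE Transactions on Information Theory*, 49:1474–1490.

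Del Moral, P., Doucet, A., and Singh, S. S. (2015). Uniform stability of a particle approximation of the optimal filter derivative. *SIAM Journal on Control and Optimization*, 53:1278–1304.

Eyink, G. L. and Kim, S. (2006). A maximum entropy method for particle filtering. *Journal of Statistical Physics*, 123:1071–1128.

Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems*, 17.

Koller, D. and Fratkina, R. (1998). Using learning for approximation in stochastic processes. In *International Conference on Machine Learning*.

Kotecha, J. H. and Djurić, P. M. (2003). Gaussian particle filtering. *IEEE Transactions on Signal Processing*, 51:2592–2601.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103:491–498.

Lai, J., Domke, J., and Sheldon, D. (2022). Variational marginal particle filters. In *International Conference on Artificial Intelligence and Statistics*.

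Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability*, 14:144–187.

Li, Y., Wang, W., Deng, K., and Liu, J. S. (2024). Differentiable particle filters with smoothly jittered resampling. *Statistica Sinica*. doi:10.5705/ss.202022.0256.

Ning, N. (2026). Twisted block particle filters: a local particle-system change of measure for high-dimensional state-space models. arXiv:2611.28848.

Oreshkin, B. N. and Coates, M. J. (2011). Analysis of error propagation in particle filters with approximation. *Annals of Applied Probability*, 21:2343–2378.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25:2809–2866.

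Ścibior, A. and Wood, F. (2021). Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314.

Tan, K., Abkemeier, A. J., He, K., Hooker, G., and Ionides, E. L. (2024). Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.

Younis, A. and Sudderth, E. B. (2023). Differentiable and stable long-range tracking of multiple posterior modes. *Advances in Neural Information Processing Systems*, 36.
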